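# The value of constraints in maximizing a class of submodular utility functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Expected utility maximization with binary variables leads to the set $P=\{(w,x)\in\mathbb R\times\{0,1\}^n : w\le f(a'x),\ b'x\le B\}$, where $f$ is concave and nondecreasing, $f(0)\ge0$, $a\ge0$ and $0<b_j\le B$. We ask how much is gained by convexifying the utility function and the constraint together rather than separately. The gain is the largest pointwise ratio of the two resulting bounds on $w$. If the densities $a_j/b_j$ are within a factor $\sigma$ of each other, the worst-case gain is $\frac12\sqrt\sigma+\frac34+O(\sigma^{-1/2})$, although inequalities with nonnegative coefficients never gain more than a factor of 2. For a cardinality constraint $\sum_jx_j\le K$ with $1\le K<n$, the worst-case gain is exactly $(4\kappa-2)/(3\kappa-1)$, where $\kappa=\min\{K,n-K\}$, and we find the sharp threshold on $\sigma$ below which nothing is gained. Under this constraint, uplifting from a feasible set gains nothing. Downlifting gives an explicit facet for every set of fewer than $K$ items, and closes the entire gap on a family of worst-case instances. With several disjoint cardinality constraints the same lifting is NP-hard.

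*Keywords:* Submodularity, concave envelopes, strength of relaxations, lifting, facets.

## 1 Introduction

Suppose that a set of items is to be chosen from $N=\{1,\dots,n\}$ within a budget, and that the vector of item values equals $v_i$ with probability $\pi_i$. A risk averse decision maker with utility function $f$ solves

$$\max\Big\{\sum_i\pi_if(v_i'x) : x\in X\Big\},\qquad X=\{x\in\{0,1\}^n : b'x\le B\}.\tag{1}$$

Linear formulations of (1) introduce one variable per scenario and convexify one of the sets

$$Q=\{(w,x)\in\mathbb R\times\{0,1\}^n : w\le f(a'x)\},\qquad P=\{(w,x)\in Q : x\in X\}.$$

Ahmed and Atamtürk [1] obtained strong inequalities for $Q$ by uplifting and downlifting the submodular inequalities of Nemhauser and Wolsey [7]. Yu and Ahmed [10] proposed working with $P$. They strengthened the uplifted inequalities through a cardinality relaxation of the knapsack constraint, and set downlifting aside. Shi, Prokopyev and Zeng [9] proved that the exact lifting functions for $Q$ are subadditive, which yields two families of facets. They also derived a class of facets under disjoint cardinality constraints by multidimensional sequence independent lifting. Li, Wang, Chen and Dai [6] extended the facets for $Q$ to general integer variables.

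In this paper we ask how much the passage from $Q$ to $P$ can achieve. Let $\varphi_Q(x)$ and $\varphi_P(x)$ be the largest $w$ for which $(w,x)$ lies in $\mathrm{conv}(Q)$ and $\mathrm{conv}(P)$, respectively. We define the *gain* of the constraint as

$$\Gamma=\sup_{x\in\mathrm{conv}(X)}\frac{\varphi_Q(x)}{\varphi_P(x)},$$

with $0/0=1$. It measures what is still missing once all valid inequalities for $Q$ and for $X$ have been added. For a cardinality constraint, randomized pipage rounding and the $1-1/e$ bound on the multilinear extension [3, 4] give $\Gamma\le e/(e-1)$. We know of no better bound, and of no bound for a knapsack constraint.

We assume throughout that $f:\mathbb R\to\mathbb R$ is concave and nondecreasing with $f(0)\ge0$, that $a\ge0$, and that $0<b_j\le B$. A constant in the argument of $f$ can be absorbed into $f$. The *spread* of an instance is the ratio of the largest to the smallest of the densities $a_j/b_j$.

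Our results are the following.

- For a knapsack constraint with spread at most $\sigma$, we determine the worst-case gain to within $\sigma^{-1/2}$. It grows like $\frac12\sqrt\sigma$ (Theorem 3). Inequalities with nonnegative coefficients, which include the uplifted inequalities of [10], gain at most a factor of 2 (Proposition 4).
- For a cardinality constraint we determine the worst-case gain exactly for all $1\le K<n$. It is always below $4/3$, and the bound holds for all nonnegative nondecreasing submodular functions (Theorem 5). We also find the largest spread that guarantees $\Gamma=1$ (Theorem 6).
- For a cardinality constraint, uplifting from a feasible set produces only inequalities that are valid for $Q$ (Proposition 9). We solve the downlifting problem, which is sequence dependent, and obtain a facet of $\mathrm{conv}(P)$ for every seed with fewer than $K$ items, with no further condition on the weights (Theorem 10). With several disjoint cardinality constraints this lifting is NP-hard (Proposition 13).

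## 2 The gain from a knapsack constraint

We identify sets with their incidence vectors and write $v(S)=\sum_{j\in S}v_j$, $S+j=S\cup\{j\}$ and $S-j=S\setminus\{j\}$. The value $\varphi_Q(x)$ is the maximum of $\mathbb Ef(a(T))$ over random sets $T$ with mean $x$. The value $\varphi_P(x)$ is the same maximum over random sets in $X$.

Our worst-case instances use functions of the form $\min\{t,\theta\}$. These can be approximated uniformly on $[0,a(N)]$ by smooth, strictly concave, increasing functions, so the worst-case gains are the same under the assumptions of [10].

### 2.1 The worst-case gain

Define

$$\overline\Gamma(\sigma)=1+\frac{\sigma}{2\sqrt\sigma+1}=\frac{\sqrt\sigma}2+\frac34+\frac1{8\sqrt\sigma+4}.$$

The upper bound combines two familiar devices: a balancing property like envy-freeness up to any good [8], and the truncation of weights used in budgeted allocation [5].

**Lemma 1.** *For each $x\in\mathrm{conv}(X)$ there is a distribution $\nu$ on $X$ with mean $x$, independent of $a$ and $f$, such that $b(U)-b_j\le b(V)$ for all $U,V$ in its support and all $j\in U\setminus V$.*

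*Proof.* Among the distributions on $X$ with mean $x$, let $\nu$ minimize $\mathbb E\,b(U)^2$. Suppose that $b(V)+b_j<b(U)$ for some such $U,V,j$. Then $U-j$ and $V+j$ are feasible. Moving a small mass $\epsilon$ from each of $U,V$ to $U-j,V+j$ preserves the mean. It changes the objective by $2\epsilon b_j(b(V)+b_j-b(U))<0$, a contradiction. □

**Proposition 2.** *If the spread is at most $\sigma$, then the distribution of Lemma 1 satisfies $\varphi_Q(x)\le\overline\Gamma(\sigma)\,\mathbb E_\nu f(a(U))$.*

*Proof.* Scale $b$ and $B$ so that $b_j\le a_j\le\sigma b_j$. On the finite set of subset sums of $a$, the function $f$ equals $f(0)$ plus a nonnegative combination of functions $\min\{t,\theta\}$ with $\theta>0$. It therefore suffices to show, for every $\theta>0$ and every random set $T$ with mean $x$, that

$$\mathbb E\min\{a(T),\theta\}\le\overline\Gamma(\sigma)\,\mathbb E_\nu\min\{a(U),\theta\}.\tag{2}$$

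Let $V$ minimize $b(V)$ over the support of $\nu$, and put $\beta=b(V)$. If $\theta\le\beta$, the expectation on the right equals $\theta$ and (2) holds. So let $\theta=\beta+s$ with $s>0$.

Put $Y(U)=\sum_{j\in U}\min\{a_j,\theta\}$, so that $\min\{a(U),\theta\}=\min\{Y(U),\theta\}$. Since $Y$ is linear, $\mathbb EY(T)=\mathbb E_\nu Y(U)$. Hence the left side of (2) is at most $y=\min\{\mathbb E_\nu Y(U),\theta\}$.

Every $U$ in the support satisfies

$$\beta\le Y(U)\le\theta+\sigma\beta.$$

The lower bound holds because $a(U)\ge\beta$ and $\theta>\beta$. If $U\subseteq V$, then $Y(U)\le\sigma\beta$. Otherwise choose $j\in U\setminus V$. Lemma 1 gives $Y(U)\le\theta+\sigma b(U-j)\le\theta+\sigma\beta$.

On this interval $\min\{t,\theta\}$ lies above its chord

$$L(t)=\beta+\frac{s}{\sigma\beta+s}(t-\beta).$$

The function $L$ is increasing and $L(0)\ge0$. Thus $\mathbb E_\nu\min\{Y(U),\theta\}\ge L(y)\ge yL(\theta)/\theta$. Finally,

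$$\frac\theta{L(\theta)}=1+\frac{\sigma\beta s}{\sigma\beta^2+\beta s+s^2}\le\overline\Gamma(\sigma),$$

because $\sigma\beta^2+s^2\ge2\sqrt\sigma\beta s$. □

**Theorem 3.** *For $\sigma\ge1$, let $\Gamma^*(\sigma)$ be the supremum of the gain over all instances with spread at most $\sigma$. Then*

$$\overline\Gamma(\sigma)-\frac1{\sqrt\sigma}\le\Gamma^*(\sigma)\le\overline\Gamma(\sigma).$$

*Proof.* The upper bound follows from Proposition 2. For the lower bound let $u=\lceil\sqrt\sigma\rceil$, $B=u+1$ and $0<\epsilon<1$. Take an item $0$ with $a_0=b_0=u+\epsilon$, and $u+1$ further items with $b_j=1$ and $a_j=\sigma$. Let

$$f(t)=\min\{t,\sigma+a_0\},\qquad x_0=\frac u{u+1},\qquad x_j=\frac1{u+1}\quad(j\ne0).$$

Item $0$ fits with no other item. So the only distribution on $X$ with mean $x$ takes $\{0\}$ with probability $u/(u+1)$, and otherwise takes all the remaining items. This gives $\varphi_P(x)\le a_0+\sigma/(u+1)$.

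Without the constraint we may take exactly one of the remaining items at random and add item $0$ with probability $x_0$. This gives $\varphi_Q(x)\ge\sigma+a_0u/(u+1)$. Letting $\epsilon\to0$, we obtain

$$\Gamma^*(\sigma)\ge1+\frac{\sigma-1}{u+\sigma/u+1}.$$

Write $s=\sqrt\sigma$. Since $u+\sigma/u=2s+(u-s)^2/u\le2s+1/s$,

$$\overline\Gamma(\sigma)-\Gamma^*(\sigma)\le\frac{s^2}{2s+1}-\frac{s^2-1}{2s+1+1/s}\le\frac{3s+1}{(2s+1)^2}<\frac1s.\qquad\square$$

*Remark.* The distribution in Lemma 1 is the same for all scenarios of (1). So if every $v_i$ has spread at most $\sigma$, the relaxation of (1) built from $\mathrm{conv}(X)$ and the unconstrained hulls has integrality gap at most $\overline\Gamma(\sigma)$.

### 2.2 Inequalities with nonnegative coefficients

The uplifted inequalities of [10, Theorem 6] have nonnegative coefficients on all variables, because their approximate lifting function is nondecreasing and is nonnegative at zero. No inequality of this kind can realize a large gain.

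**Proposition 4.** *If $w\le\alpha_0+\alpha'x$ is valid for $P$ and $\alpha\ge0$, then $\varphi_Q(x)\le2(\alpha_0+\alpha'x)$ for all $x\in\mathrm{conv}(X)$.*

*Proof.* Validity gives $\alpha_0\ge f(0)$, and by a limiting argument we may assume $\alpha_0>f(0)$. We may also assume $f(a(N))>\alpha_0$, since otherwise the claim is immediate.

Let $\tau>0$ be the maximum of $(f(t)-\alpha_0)/t$ over $(0,a(N)]$, attained at $t_0$. Define $p(t)=\tau t$ on $[0,t_0]$ and $p(t)=f(t)-\alpha_0$ on $[t_0,a(N)]$. Then $p$ is concave with $p(0)=0$, hence subadditive, and $f\le\alpha_0+p$. Therefore

$$\varphi_Q(x)\le\alpha_0+\sum_jp(a_j)x_j.$$

It remains to show that $\sum_{j\in U}p(a_j)\le\alpha_0+2\alpha(U)$ for each $U\in X$.

An item with $a_j\ge t_0$ satisfies $p(a_j)=f(a_j)-\alpha_0\le\alpha_j$. Split the other items of $U$ greedily into groups of weight in $[t_0,2t_0)$ and at most one last group of weight below $t_0$. All groups are feasible. A group $W$ of the first kind satisfies

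$$\tau a(W)\le2\tau t_0=2(f(t_0)-\alpha_0)\le2\alpha(W).$$

For the last group, concavity, $f(0)\ge0$ and $f(t_0)\ge\tau t_0$ give $\tau a(W)\le f(a(W))\le\alpha_0+\alpha(W)$. Adding these bounds completes the proof. □

## 3 The gain from a cardinality constraint

From now on $X=\{x\in\{0,1\}^n:\sum_jx_j\le K\}$ for an integer $1\le K<n$, and $\kappa=\min\{K,n-K\}$. The spread is now $\max_ja_j/\min_ja_j$.

### 3.1 The worst-case gain

The reduction to two sets in the next proof, and the two ways of repairing them, come from Badanidiyuru, Dobzinski and Oren [2]. They keep the better of the two repaired sets and obtain a $9/8$-approximation with demand queries. Here the probability of every item must be preserved, which leads to a different constant.

**Theorem 5.** *Let $\mu$ be a distribution on subsets of $N$ with $\mathbb E_\mu|T|\le K$. There is a distribution $\nu$ on $X$ with the same mean such that*

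$$\mathbb E_\nu F\ge\frac{3\kappa-1}{4\kappa-2}\,\mathbb E_\mu F\tag{3}$$

*for every nonnegative nondecreasing submodular function $F$. In particular $\Gamma\le(4\kappa-2)/(3\kappa-1)$. For all $n$ and $K$ there are $a$ and $f$ for which equality holds.*

*Proof.* The admissible $\mu$ form a simplex cut by one halfspace. The claim is preserved under mixtures, so we may assume that $\mu$ is a vertex of this polytope. If it is a point mass, take $\nu=\mu$. Otherwise it is supported on two sets with $|V|=K-\alpha$ and $|U|=K+\beta$, where $\alpha,\beta\ge1$, and

$$\mu(U)=\frac\alpha{\alpha+\beta},\qquad\mu(V)=\frac\beta{\alpha+\beta}.$$

Let $W=U\setminus V$ and $s=|V\setminus U|$, so that $|W|=\alpha+\beta+s$. Define $\nu$ by first drawing from $\mu$. If $U$ is drawn, delete $\beta$ uniformly chosen elements of $W$. If $V$ is drawn, add $\alpha$ uniformly chosen elements of $W$. The result has $K$ elements. Each element of $W$ loses and gains the same probability

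$$\lambda=\frac{\alpha\beta}{(\alpha+\beta)(\alpha+\beta+s)},$$

so the mean is unchanged.

Let $A$ be disjoint from $W$, and let $W_j$ be a uniform $j$-subset of $W$. By submodularity, $\mathbb EF(A\cup W_j)$ is concave in $j$, and so it lies above its chord. Applying this with $A=U\cap V$ and $A=V$ gives

$$\mathbb E_\nu F\ge\mathbb E_\mu F-\lambda\Delta,\qquad\Delta=F(U)+F(V)-F(U\cup V)-F(U\cap V).$$

If $s=0$, then $\Delta=0$. Suppose that $s\ge1$. Then $\alpha\le K-1$ and $\beta\le n-K-1$. Also $\Delta\le\min\{F(U),F(V)\}\le\mathbb E_\mu F$. For integers $\alpha$ and $\beta$,

$$(\alpha+\beta)(\alpha+\beta+1)-(4\alpha+2)\beta=(\alpha-\beta)(\alpha-\beta+1)\ge0.$$

Hence $\lambda\le\alpha/(4\alpha+2)$, and by symmetry $\lambda\le\beta/(4\beta+2)$. Since $\min\{\alpha,\beta\}\le\kappa-1$, we get $\lambda\le(\kappa-1)/(4\kappa-2)$, which proves (3). The bound on $\Gamma$ is the case $F(T)=f(a(T))$.

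For equality let $f(t)=\min\{t,2\kappa-1\}$. Take one item of weight $2\kappa-1$ and $2\kappa-1$ items of weight 1, all with $x_j=\frac12$. Give the other items weight 0, with $x_j=1$ for $K-\kappa$ of them and $x_j=0$ for the rest. Choosing either the large item or all the unit items shows that $\varphi_Q(x)=2\kappa-1$.

Since $\sum_jx_j=K$, a distribution on $X$ with mean $x$ always uses exactly $\kappa$ items of positive weight. Its value is $2\kappa-1$ when the large item is present and $\kappa$ otherwise. So $\varphi_P(x)=(3\kappa-1)/2$. □

### 3.2 When nothing is gained

**Theorem 6.** *Let $\ell=\lfloor\kappa/2\rfloor$. If $\ell\max_ja_j\le(\ell+1)\min_ja_j$, then for every $f$,*

$$\mathrm{conv}(P)=\Big\{(w,x)\in\mathrm{conv}(Q):\sum_jx_j\le K\Big\}.\tag{4}$$

*If $\ell\ge1$, then for every $\sigma>1+1/\ell$ there is an instance with spread at most $\sigma$ for which (4) fails.*

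*Proof.* Let $x\in\mathrm{conv}(X)$. Among the distributions attaining $\varphi_Q(x)$, choose one that minimizes $\mathbb E|T|^2$. We show that it is supported on $X$. If not, its support contains sets with $|U|>K>|V|$.

Let $V'=V\setminus U$ and $s=|V'|$. Then $s\le K-1$ and $s\le n-K-1$. Choose $U'\subseteq U\setminus V$ with $|U'|=s+2$. List the weights of $U'\cup V'$ as $d_1\ge\dots\ge d_{2s+2}$, and let $D_1$ and $D_2$ consist of the items in even and odd positions, respectively.

We claim that $a(D_1)\ge d_1+\dots+d_s$. After common terms are cancelled, $\lceil s/2\rceil+1$ weights remain on the left and $\lceil s/2\rceil$ on the right. As $\lceil s/2\rceil\le\ell$, the claim follows from the hypothesis. Hence $a(V')\le a(D_1)\le a(D_2)$. Since $a(D_1)+a(D_2)=a(U')+a(V')$, we also have $a(D_2)\le a(U')$.

Put $V^*=(V\setminus V')\cup D_1$ and $U^*=(U\setminus U')\cup D_2$. Their incidence vectors have the same sum as those of $V$ and $U$, and $a(V)\le a(V^*)\le a(U)$. By concavity, moving equal masses from $U,V$ to $U^*,V^*$ does not decrease $\mathbb Ef(a(T))$. It decreases $\mathbb E|T|^2$, because $|V^*|=|V|+1$ and $|U^*|=|U|-1$. This contradiction proves (4).

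For the second statement choose $\epsilon\le\sigma-1$ with $1/\ell<\epsilon\le2/(2\ell-1)$. Take $2\ell-1$ items of weight $1+\epsilon$ and $2\ell+1$ items of weight 1, all with $x_j=\frac12$. Give the other items weight 1, with $x_j=1$ for $K-2\ell$ of them and $x_j=0$ for the rest. Let $\theta=a'x$ and $f(t)=\min\{t,\theta\}$. Every distribution with mean $x$ satisfies

$$\mathbb Ef(a(T))=\theta-\tfrac12\mathbb E|a(T)-\theta|.$$

A distribution on $X$ with mean $x$ always uses exactly $2\ell$ of the fractional items, so $|a(T)-\theta|\ge\epsilon/2$. Without the constraint we may choose, with equal probability, all the fractional items of one weight or all those of the other. Then $|a(T)-\theta|=(2-(2\ell-1)\epsilon)/2<\epsilon/2$. Thus $\varphi_Q(x)>\varphi_P(x)$. □

## 4 Valid inequalities by lifting

We now ask which inequalities realize the gain of a cardinality constraint. Let $\rho_j(S)=f(a(S)+a_j)-f(a(S))$. For a seed $S\subseteq N$, uplifted and downlifted inequalities have the respective forms

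$$w\le f(a(S))-\sum_{i\in S}\rho_i(S-i)(1-x_i)+\sum_{j\notin S}\alpha_jx_j,\tag{5}$$

$$w\le f(a(S))+\sum_{i\in S}z_i(1-x_i)+\sum_{j\notin S}\rho_j(S)x_j.\tag{6}$$

Downlifting is discarded in [10, Section 2.4] on the ground that the constraint lowers $z_i$ and thereby raises the coefficient of $x_i$. However, $z_i$ multiplies the nonnegative quantity $1-x_i$, so lowering it strengthens (6).

### 4.1 The lifting function

Both directions of lifting lead to the same function. Let $g$ be convex with $g(0)=0$, and let $c_1\ge\dots\ge c_m\ge0$. For $\delta\ge0$ and an integer $k\ge1$, define

$$\psi(\delta,k)=\max\Big\{\sum_{j\in T}g(c_j)-g(c(T)-\delta) : T\subseteq\{1,\dots,m\},\ |T|\le k\Big\}.\tag{7}$$

Write $\psi(\delta)$ for the maximum without the bound on $|T|$. Set $c_u=0$ for $u>m$, which does not affect (7), and let

$$C_u=\sum_{j\le u}c_j,\qquad G_u=\sum_{j\le u}g(c_j),\qquad\psi_u(\delta)=G_u-g(C_u-\delta).$$

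We also use $D(c,e)=g(c)-g(c-e)$. It is nondecreasing in $c$ when $e\ge0$ and nonincreasing in $c$ when $e\le0$. It is concave in $e$ and vanishes at $e=0$, so it is subadditive in $e\ge0$.

The next lemma is the greedy solution of [1, 10], in the form needed here.

**Lemma 7.** *We have $\psi(\delta,k)=\max_{1\le u\le k}\psi_u(\delta)$, and the maximum is attained at the largest $u\le k$ with $C_{u-1}\le\delta$. Moreover, $\psi(\delta,k)=\psi(\delta)$ if $C_k\ge\delta$.*

*Proof.* Adding an item of weight $c$ to $T$ changes the objective of (7) by $D(c,e)-D(0,e)$, where $e=\delta-c(T)$. This is nonpositive if $e\le0$. It is nonnegative and nondecreasing in $c$ if $e\ge0$.

Choose an optimal $T$ of least cardinality, and then of least index sum. Every $j\in T$ satisfies $c(T-j)<\delta$, so replacing $j$ by an unused item of smaller index does no harm. Hence $T=\{1,\dots,u\}$ for some $u\ge0$. The same calculation shows that $\psi_u(\delta)\ge\psi_{u-1}(\delta)$ if $C_{u-1}\le\delta$, and that $\psi_u(\delta)\le\psi_{u-1}(\delta)$ if $C_{u-1}\ge\delta$. All the statements follow. □

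Part 1 of the following lemma is due to Shi, Prokopyev and Zeng [9]. We include a short proof.

**Lemma 8.**

1. *The function $\psi(\delta)$ is subadditive on $\mathbb R_+$.*
2. *If $k_i\ge1$ and $C_{k_i-1}\le\delta_i$ for $i=1,\dots,q$, then*

$$\psi\Big(\sum_i\delta_i,\ 1+\sum_i(k_i-1)\Big)\le\sum_i\psi(\delta_i,k_i).$$

*Proof.* By Lemma 7, $\psi$ is concave on each interval $[C_{u-1},C_u]$ and on $[C_m,\infty)$, and $\psi(C_v)=G_v$ for $v\ge0$. For a fixed value of $\delta_1+\delta_2$, the sum $\psi(\delta_1)+\psi(\delta_2)$ is therefore minimized at a point where one argument equals some $C_v$. For $\delta\ge0$, the value $\psi(C_v+\delta)$ is attained at some $u\ge v$. Thus

$$\psi(C_v+\delta)=G_v+\Big[\sum_{v<j\le u}g(c_j)-g(C_u-C_v-\delta)\Big]\le\psi(C_v)+\psi(\delta).$$

This proves part 1.

For part 2, first let $q=2$. Put $k=k_1+k_2-1$, $e_i=\delta_i-C_{k_i-1}\ge0$ and $c'_v=c_{k_1-1+v}\le c_v$. Then

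$$e:=\delta_1+\delta_2-C_{k-1}=e_1+e_2+\sum_{v<k_2}(c_v-c'_v)\ge0.$$

Lemma 7 and the properties of $D$ give

$$\begin{aligned}\psi(\delta_1+\delta_2,k)&=G_{k-1}+D(c_k,e)\\&\le G_{k-1}+D(c_{k_1},e_1)+D(c_{k_2},e_2)+\sum_{v<k_2}D(c_v,c_v-c'_v)\\&=G_{k_1-1}+D(c_{k_1},e_1)+G_{k_2-1}+D(c_{k_2},e_2)\\&=\psi(\delta_1,k_1)+\psi(\delta_2,k_2).\end{aligned}$$

Since $e\ge0$, the pair $(\delta_1+\delta_2,k)$ again satisfies the hypothesis. The general case follows by induction. □

### 4.2 Uplifting

The following is a direct consequence of the subadditivity proved in [9].

**Proposition 9.** *If $|S|\le K$ and (5) is valid for $P$, then it is valid for $Q$.*

*Proof.* Let $g(t)=f(a(S))-f(a(S)-t)$, and let $c$ list the weights in $S$. For $Y\subseteq S$ and $J\subseteq N\setminus S$, inequality (5) holds at $(S\setminus Y)\cup J$ exactly when

$$\sum_{i\in Y}g(a_i)-g(a(Y)-a(J))\le\alpha(J).$$

Take $J=\{j\}$. By Lemma 7, the left side is maximized by a set $Y$ that is nonempty unless $S=\emptyset$. In either case $(S\setminus Y)+j$ is feasible, so $\alpha_j\ge\psi(a_j)$. Lemma 8 now gives $\alpha(J)\ge\psi(a(J))$ for every $J$. □

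When the knapsack is a cardinality constraint, the separation routine of [10] produces only seeds with $|S|\le K$. In that case none of its uplifted cuts removes a point of $\mathrm{conv}(Q)$.

### 4.3 Downlifting

Fix $S$ with $|S|<K$ and put $r=K-|S|$. Let $g(t)=f(a(S))-f(a(S)+t)$, and let $c$ list the weights in $N\setminus S$. Evaluating (6) at the sets $(S\setminus R)\cup T$ shows that it is valid for $P$ if and only if

$$z(R)\ge h(R):=\psi(a(R),r+|R|)\qquad\text{for all }R\subseteq S.\tag{8}$$

Call $R$ *short* if $C_{r+|R|}<a(R)$. This means that the items that can replace $R$ do not make up its weight. We always have $h(R)\le\psi(a(R))$, with equality if $R$ is not short.

Call $i\in S$ *heavy* if $\{i\}$ is short, and *light* otherwise. Number the light items $1,\dots,l$ so that $a_1\le\dots\le a_l$, and let $J_p=\{1,\dots,p\}$. Define

$$z_i=\begin{cases}\psi(a_i)&\text{if $i$ is light},\\[4pt]\displaystyle\max_{0\le p\le l}\Big\{\psi\big(a_i+a(J_p),\,r+1+p\big)-\sum_{j\in J_p}\psi(a_j)\Big\}&\text{if $i$ is heavy}.\end{cases}\tag{9}$$

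The maximum over $p$ accounts for light items that are dropped to make room for larger ones.

**Theorem 10.** *For every $S\subseteq N$ with $|S|<K$, inequality (6) with coefficients (9) defines a facet of $\mathrm{conv}(P)$. It can be computed with $O(n^2)$ arithmetic operations and evaluations of $f$.*

*Proof.* We first show that, for every heavy $i$ and every set $J$ of light items,

$$h(J+i)\le z(J)+z_i.\tag{10}$$

Choose $J$ to maximize $h(J+i)-z(J)$, with least cardinality and then with least index sum. It suffices to show that $J=J_p$ for some $p$.

Let $j\in J$ and $R=(J-j)+i$. Then $R$ is short. Otherwise Lemma 8 would give

$$h(J+i)\le\psi(a(R))+\psi(a_j)=h(R)+z_j,$$

and $J-j$ would be a smaller maximizer. Put $k=r+|R|+1$, so that $C_{k-1}<a(R)$. By Lemma 7, every light $j'\notin R$ satisfies $h(R+j')-z_{j'}=\eta(a_{j'})$, where

$$\eta(t)=\psi_k(a(R)+t)-\psi(t)=\min_{u\ge1}\big\{G_k-G_u+g(C_u-t)-g(C_k-a(R)-t)\big\}.$$

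We have $C_k-a(R)<c_k\le C_u$. By convexity each term in the minimum is nonincreasing in $t$, and so is $\eta$. Hence replacing $j$ by an unused light item of smaller index does no harm. It follows that $J=J_p$, which proves (10).

Next we prove (8). Given $R\subseteq S$, start with one block $R_i=\{i\}$ for each heavy $i\in R$. While some block is short and some light item of $R$ is unassigned, add that item to that block. There are two possible outcomes.

1. No block is short at the end. Let $J$ be the set of unassigned items. By part 1 of Lemma 8 and (10),

$$h(R)\le\psi(a(R))\le\sum_i\psi(a(R_i))+\sum_{j\in J}\psi(a_j)=\sum_ih(R_i)+z(J)\le z(R).$$

2. Some block is still short. Then the blocks partition $R$. Let $q\ge1$ be their number. Each block is either a heavy singleton or was short before its last item was added. So $k_i=r+|R_i|$ satisfies $C_{k_i-1}\le a(R_i)$. Since $r\ge1$,

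$$1+\sum_i(k_i-1)=1+q(r-1)+|R|\ge r+|R|.$$

As $\psi(\delta,k)$ is nondecreasing in $k$, part 2 of Lemma 8 and (10) give $h(R)\le\sum_ih(R_i)\le z(R)$.

Thus (6) is valid. It is tight at $S$ and at each $S+j$ with $j\notin S$, and these sets are feasible. For light $i$ we have $z_i=h(\{i\})$, so it is tight at a feasible set of the form $(S-i)\cup T$ with $T\subseteq N\setminus S$. For heavy $i$ it is tight at a feasible set $(S\setminus(J_p+i))\cup T$, where $p$ attains the maximum in (9).

Subtract the incidence vector of $S$ from the other $n$ vectors. Order the items with $N\setminus S$ first, the light items second and the heavy items last. The resulting matrix is triangular with nonzero diagonal. We therefore have $n+1$ affinely independent tight points, and $\mathrm{conv}(P)$ has dimension $n+1$.

Finally, after sorting we can tabulate $C_u$ and $G_u$. For a fixed heavy item, the maximizing index in Lemma 7 is nondecreasing in $p$. So each coefficient takes $O(n)$ operations. □

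The tight sets in the proof show that (9) is the result of exact sequential lifting in order of nondecreasing weight. By subadditivity $z_i\le\psi(a_i)$, so the inequality is at least as strong as the downlifted facet of $\mathrm{conv}(Q)$ from [9]. For a general knapsack constraint it remains valid, though not necessarily facet-defining, if $K$ is the largest cardinality of a feasible set.

If the items of $S$ are all light or all heavy, the lifting is sequence independent, which is the type of lifting studied in [9]. The next example shows that this can fail when both kinds are present.

*Example 11.* Let $a=(1,10,3,3,3,3)$, $K=3$, $S=\{1,2\}$, and $f(t)=46t-t^2$ for $t\le23$, constant thereafter. Item 1 is light, with $z_1=-19$. Item 2 is heavy, and the values in (9) for $p=0$ and $p=1$ are $-238$ and $-222$. Theorem 10 gives the facet

$$w\le144+19x_1+222x_2+63(x_3+x_4+x_5+x_6).$$

The downlifted facet of $\mathrm{conv}(Q)$ is weaker:

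$$w\le158+19x_1+208x_2+63(x_3+x_4+x_5+x_6).$$

Lifting each variable on its own would give $z_1=-19$ and $z_2=-238$. The resulting inequality is violated at $\{3,4,5\}$.

*Example 12.* Consider (1) with $n=2K$, $K\ge2$, $f(t)=\min\{t,2K-1\}$ and $2K$ equally likely scenarios. In scenario $i$, item $i$ has value $2K-1$ and every other item has value 1. The optimal value is $(3K-1)/2$.

The point with all $x_j=\frac12$ and all $w_i=2K-1$ lies in every unconstrained hull. By Proposition 9 it also satisfies every valid inequality (5) with $|S|\le K$. These cuts therefore leave the worst-case ratio of Theorem 5 untouched.

On the other hand, Theorem 10 with $S=\{i\}$ in scenario $i$ gives

$$w_i\le K+(K-1)x_i.$$

Averaging over $i$ and using $\sum_ix_i\le K$ bounds the objective by $(3K-1)/2$. One downlifted facet per scenario closes the whole gap.

### 4.4 Several cardinality constraints

**Proposition 13.** *Let $X$ be defined by disjoint cardinality constraints, each of which is slack at $S$. It is NP-hard to compute the coefficients of (6) obtained by exact sequential lifting in order of nondecreasing weight. This holds even if each constraint involves at most three items and $f$ has three linear pieces.*

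*Proof.* We reduce from Subset Sum with positive integers $v_1,\dots,v_q$ and target $\tau\ge0$. Put $M=2\sum_iv_i$.

For each $i=1,\dots,q$, create a class containing an item $i\in S$ of weight $v_i$ and two items outside $S$ of weight $2v_i$. One more class contains an item $0\in S$ of weight $3M+\tau$ and an item outside $S$ of weight $2M$. At most two items may be chosen from each class. Let

$$g(t)=f(a(S))-f(a(S)+t)=2\max\{-t,0\}+\max\{t-M,0\}.$$

Adding an affine function to $f$ restores our standing assumptions and shifts each $z_i$ by a known amount, so we may work with this $g$.

For $i\ge1$ we have $\psi(v_i)=g(2M)-g(2M-v_i)=v_i$. This value is attained by a feasible set, so part 1 of Lemma 8 shows that lifting gives $z_i=v_i$. Item 0 is lifted last. Its coefficient is the maximum of

$$\sum_{j\in T}g(a_j)-g\big(a(T)-v(R)-3M-\tau\big)-v(R)$$

over $R\subseteq\{1,\dots,q\}$ and $T\subseteq N\setminus S$ such that $(S\setminus(R+0))\cup T$ is feasible.

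The first sum is at most $M$, and feasibility gives $a(T)\le3M+2v(R)$. So the expression is at most

$$M-2\max\{\tau-v(R),0\}-v(R)=M-\tau-|v(R)-\tau|.$$

If $v(R)=\tau$, a maximal feasible $T$ attains $M-\tau$. Hence $z_0=M-\tau$ if and only if the Subset Sum instance has a solution. □

## 5 Conclusion

We have measured how much stronger $\mathrm{conv}(P)$ can be than the separate convex hulls of $Q$ and $X$. A knapsack constraint can gain about half the square root of the spread, but any gain beyond a factor of 2 requires inequalities with negative coefficients. A cardinality constraint gains at most $(4\kappa-2)/(3\kappa-1)$, and gains nothing when the weights are sufficiently close. For seeds with fewer than $K$ items, only downlifting can exploit this constraint, and it can be carried out exactly in quadratic time.

The gain is a pointwise worst-case measure, and we have not tested the new facets in branch-and-cut. The bounds of Theorem 3 are also not tight for small spreads. For $\sigma=1$, where values are proportional to sizes, they place the worst-case gain between 1 and $4/3$, and its exact value remains open.
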